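# A Short Proof of the Moving Target Theorem for Sparse Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parameters fitted to different parts of a social network are comparable only if they estimate the same quantity. The moving target theorem of D'Amour and Airoldi says that this fails when a model fits the density of each sample but misrepresents how density scales with sample size. We derive the theorem from one elementary inequality, applied to one sequence of samples. The proof has no case analysis, uses fewer hypotheses than the original, and covers oscillating sparsity rates, which the original argument omits. Two supplements, neither needed for the proof, weaken the hypotheses further and show that the conclusion cannot in general be extended to every large sample size.

## 1 Introduction

A network model is usually fitted to a finite set of actors in order to learn about a larger population. If the model is misspecified, maximum likelihood targets the best approximation available for those particular actors. D'Amour and Airoldi (n.d.), hereafter DA, asked whether this target can be the same for every actor set. Their main result, the moving target theorem (DA, Theorem 2), shows that it cannot when the model fits sample densities accurately but has the wrong sparsity rate.

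The reason can be put in one sentence. If a single parameter fitted the expected density of every large sample, it would also fit the largest expected density at each size, and would therefore have the right sparsity rate. In this paper we turn that sentence into a proof.

### 1.1 A running example: a network with one hub

Suppose that one inventor collaborates with everyone and that there are no other collaborations. A sample of $n$ inventors has density $2/n$ if it contains this hub, and density $0$ otherwise. An investigator fits a model in which pairs collaborate independently with probability $\theta\in[0,1]$. The fitted value equals the sample density, so the density of every sample is matched exactly. No fixed $\theta$ can produce densities of order $1/n$, however, and so the fitted value has to change with the sample.

### 1.2 Contributions

Our main contribution is the proof in Section 4. The proof in DA treats two cases, according to whether the fitted law is asymptotically sparser or denser than the truth. It builds a different sequence of actor sets for each, and compares the orders of three expected densities along that sequence. We replace both arguments with one finite-sample inequality. Of the four numbered hypotheses in DA, we use only the first and half of the fourth.

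The two cases in DA are also not exhaustive, since the ratio of two sparsity rates need not have a limit. Our argument does not require one.

### 1.3 Related work

The framework, the theorem, and the idea of testing a model on its densest samples are due to DA, whose proof is the only earlier one we know. The inequality we use is a form of the standard fact that the maxima of two functions differ by at most the uniform distance between the functions.

The view of network samples as projections of one process follows Shalizi and Rinaldo (2013), and the target of a misspecified likelihood is the pseudo-true parameter of Sawa (1978). Other work concerns particular models. Krivitsky, Handcock and Morris (2011) adjust exponential random graph models for network size. Naulet, Rousseau and Caron (2021) and Graham (2024) study misspecified estimators for sparse networks, in multigraphex and logistic models respectively. We use no result from these papers.

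## 2 Framework and Preliminaries

We work in the setting of DA. Let $\mathbb V$ be a countably infinite population of actors. A *random graph process* assigns a random outcome $Y_{ij}$ to each unordered pair of actors, with the value $0$ meaning no interaction. An *actor set* is a finite $V\subset\mathbb V$ with $|V|\ge2$, and $Y_V$ collects the outcomes of the pairs in $V$. The true law of the process is $\mathbb P_0$, and the model family is $\{\mathbb P_\theta\}_{\theta\in\Theta}$. The index $0$ always refers to the truth, and a further subscript $V$ denotes the law of $Y_V$.

**Definition 1 (Effective estimand).** The effective estimand on $V$ is
$$\bar\theta_V=\arg\max_{\theta\in\Theta}\ \mathbb E_0\log \mathbb P_{\theta,V}(Y_V).$$

If there are several maximizers, we fix one for each $V$ (see Remark 2). The invariance criterion of DA asks that $\bar\theta_V$ not depend on $V$.

## 3 Sparsity

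Under the truth or any member of the family, write the expected density of a sample, and its maximum over samples of size $n$, as
$$d_\theta(V)=\binom{|V|}{2}^{-1}\sum_{ij\in\binom V2}\mathbb P_\theta(Y_{ij}\ne0),\qquad D_n^\theta=\max_{|V|=n}d_\theta(V).$$
As in DA, these maxima are taken to exist. Appendix A shows that suprema would do.

**Definition 2 (Sparsity and sparsity rate).** The law $\mathbb P_\theta$ is *sparse* if $D_n^\theta\to0$. It has *sparsity rate* $\epsilon_\theta(n)$ if $D_n^\theta/\epsilon_\theta(n)$ has a finite positive limit.

**Definition 3 (Sparsity misspecification).** The family is *sparsity misspecified* if there is no $\theta\in\Theta$ for which $D_n^\theta/D_n^0$ has a finite positive limit.

In the running example this ratio is $n\theta/2$, so the family is sparsity misspecified.

## 4 Main Result: Moving Target Theorem

One more quantity is needed to state the result.

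**Definition 4 (Prediction bias).** The prediction bias on $V$ is $B(V)=|d_{\bar\theta_V}(V)-d_0(V)|$.

Fix any actor set $V_0$. Put $\theta_*=\bar\theta_{V_0}$, and abbreviate $d_*=d_{\theta_*}$ and $D_n^*=D_n^{\theta_*}$. We label the hypotheses to match DA.

**Theorem 1 (Moving target theorem).** *Let $\mathbb P_0$ have sparsity rate $\epsilon_0(n)$, and assume:*

*(M1) The family is sparsity misspecified.*

*(M4′) $B(V_n)=o(\epsilon_0(n))$ along sequences of actor sets with $|V_n|=n$.*

*Then there are actor sets $V_n$ with $|V_n|=n$ such that $\bar\theta_{V_n}\ne\bar\theta_{V_0}$*

*(a) for infinitely many $n$, and*

*(b) for all sufficiently large $n$, provided that $1$ is not a limit point of $D_n^*/D_n^0$.*

*Proof.* Let $V_n$ maximize $\max\{d_0(V),d_*(V)\}$ over sets of size $n$. At $V_n$, the larger of the two densities equals $\max\{D_n^0,D_n^*\}$, and the smaller is at most $\min\{D_n^0,D_n^*\}$. Hence
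$$|D_n^*-D_n^0|\le|d_*(V_n)-d_0(V_n)|.\tag{1}$$
Let $N=\{n:\bar\theta_{V_n}=\theta_*\}$. For $n\in N$ the right side of (1) is $B(V_n)$, which is $o(D_n^0)$ by (M4′). So if $N$ is infinite, then $D_n^*/D_n^0\to1$ along $N$. This proves (b). If $N$ contained all large $n$, the whole sequence $D_n^*/D_n^0$ would tend to $1$, contrary to (M1). This proves (a). $\square$

**Remark 1 (Comparison with the original statement).** Besides (M1), DA assume that:

- the true process is sparse and $d_*(V_0)>0$;
- (M2) $\mathbb P_{\theta_*}$ has a sparsity rate $\epsilon_*(n)$;
- (M3) the prediction bias tends to zero along nested sequences;
- (M4) the prediction bias is of lower order than both $\epsilon_0(n)$ and $\epsilon_*(n)$.

Our hypotheses are a subset of these. We also need the bias bound only where their proof uses it, on maximizers of $d_0$ or $d_*$.

DA conclude that $\bar\theta_{V_n}\ne\bar\theta_{V_0}$ along a sequence of sufficiently large actor sets, and (a) always provides such a sequence. Their proof obtains a set of every large size in the two cases $D_n^*/D_n^0\to0$ and $D_n^*/D_n^0\to\infty$, both of which fall under (b). Indeed, by (M1), part (b) applies whenever the ratio has a limit in $[0,\infty]$. If the ratio oscillates, the claim for every large size can be false under all of DA's hypotheses (Appendix B). The proviso in (b) therefore cannot be dropped.

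**Remark 2 (Ties).** Suppose that effective estimands are regarded as sets of maximizers, and that (M4′) holds for every choice of maximizer. Choose $\theta_*$ whenever it is available. The theorem then says that $\theta_*$ is not among the maximizers on $V_n$, so the set-valued target moves as well.

## 5 Discussion

The proof never uses the fact that $\bar\theta_V$ maximizes an expected log-likelihood. It applies to any rule that assigns a parameter to each actor set and satisfies (M4′), which confirms DA's expectation that the result extends to other estimation procedures. It also identifies what invariance demands: a fixed target satisfying (M4′) must reproduce both the order of $D_n^0$ and its leading constant.

Like the original, the theorem shows that the target moves without saying how far. A bound on the distance would require a metric on $\Theta$ and some control of the map $\theta\mapsto d_\theta$.

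## References

D'Amour, A. and E. Airoldi (n.d.). Misspecification, sparsity, and superpopulation inference for sparse social networks. Manuscript.

Graham, B. S. (2024). Sparse network asymptotics for logistic regression under possible misspecification. *Econometrica 92*(6).

Ibinson, B., N. Linden, and A. Winter (2007). All inequalities for the relative entropy. *Communications in Mathematical Physics 269*. arXiv:quant-ph/0511260.

Krivitsky, P. N., M. S. Handcock, and M. Morris (2011). Adjusting for network size and composition effects in exponential-family random graph models. *Statistical Methodology 8*(4), 319–339.

Naulet, Z., J. Rousseau, and F. Caron (2021). Asymptotic analysis of statistical estimators related to multigraphex processes under misspecification. arXiv:2107.01120.

Sawa, T. (1978). Information criteria for discriminating among alternative regression models. *Econometrica 46*(6), 1273–1291.

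Shalizi, C. R. and A. Rinaldo (2013). Consistency under sampling of exponential random graph models. *Annals of Statistics 41*(2), 508–535.

# Supplementary material

The proof of Theorem 1 is complete without these appendices. They settle two alternative readings of the original statement.

## A Nested samples

DA state (M3) for nested sequences, but their proof applies (M3) and (M4) to density maximizers, which need not be nested. We followed their proof in stating (M4′). The theorem also holds under the weaker reading.

**Proposition 1.** *Theorem 1 remains true if each $D_n^\theta$ is defined as a supremum and (M4′) is assumed only for nested sequences. Moreover, a nested sequence satisfying (a) exists.*

*Proof.* Put $M_n=\max\{D_n^0,D_n^*\}$, which is positive for large $n$. Let $I$ be any infinite set of sizes on which $D_n^*/D_n^0$ is bounded away from $1$. Such a set exists by (M1). Choose $\delta>0$ with $|D_n^*-D_n^0|\ge2\delta M_n$ on $I$.

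We claim that any finite set $U$ is contained, for all large $n$, in a set $V$ of size $n$ with
$$\max\{d_0(V),d_*(V)\}\ge(1-\delta)M_n.\tag{2}$$
Choose $d\in\{d_0,d_*\}$ and a set $W$ of size $n$ with $d(W)\ge(1-\delta/2)M_n$. By the usual double count, $d(W)$ is the average of $d(W')$ over subsets $W'\subseteq W$ of size $n-|U|$. So some such $W'$ has $d(W')\ge d(W)$. Any set $V\supseteq U\cup W'$ of size $n$ then satisfies
$$d(V)\ge d(W)\binom{n-|U|}{2}\Big/\binom n2 ,$$
which gives (2) for large $n$.

Apply the claim repeatedly to obtain a strictly increasing chain of sets that satisfy (2) and have sizes in $I$. Each member $V$ of the chain, of size $n$, has
$$|d_*(V)-d_0(V)|\ge(1-\delta)M_n-\min\{D_n^0,D_n^*\}\ge\delta M_n\ge\delta D_n^0 .$$
Complete the chain to a nested sequence with $|V_n|=n$ by adding one actor at a time. By (M4′) for this sequence, only finitely many members of the original chain can have $\bar\theta_V=\theta_*$. This proves (a).

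Under the proviso in (b), every infinite set of sufficiently large sizes can serve as $I$. Hence there are only finitely many sizes at which all actor sets have $\bar\theta_V=\theta_*$, which proves (b). $\square$

## B The target need not move at every large size

**Proposition 2.** *There are a sparse true process and a family with $\Theta=\{1,2\}$ for which all effective estimands are unique and, for every $V_0$:*

*(i) (M1) and all the hypotheses listed in Remark 1 hold;*

*(ii) for infinitely many $n$, every set $V$ of size $n$ has $\bar\theta_V=\bar\theta_{V_0}$.*

*Proof.* The population consists of a hub and disjoint blocks $C_k$ of sizes $m_k=(2k+1)!$, for $k\ge1$. For $n\ge2$, let $k(n)$ be the integer $k$ with $(2k)!\le n<(2k+2)!$, and let $\tau(n)\in\{1,2\}$ have the parity of $k(n)$. We will arrange that $\bar\theta_V=\tau(|V|)$.

Under each of the three laws, the outcomes are $Y_{ij}=(E_{ij},Z_{ij})$, where the arrays $E$ and $Z$ are independent. The zero outcome is $(0,0)$.

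*The first layer* controls density. The $E_{ij}$ are independent Bernoulli variables, with mean $1$ for pairs containing the hub and mean $0$ for pairs in different blocks. Within $C_k$, the mean is $1/m_k$ under the truth and under the model $t\in\{1,2\}$ with $t\equiv k \pmod 2$. It is $2/m_k$ under the other model.

*The second layer* controls the likelihood. It uses a parity form of secret sharing, a device that Ibinson, Linden and Winter (2007) used to prescribe the relative entropies of marginals. Enumerate the actor sets as $S_1,S_2,\dots$. Under all three laws, draw one set $S$ with probabilities $\pi_{S_r}\propto2^{-r}|S_r|^{-2}$. Put $Z_{ij}=(S,\xi_{ij})$ for pairs inside $S$, and $Z_{ij}=0$ otherwise. Given $S$, the signs $\xi_{ij}\in\{-1,1\}$ are independent and uniform under the truth. Under model $t$, their joint density relative to the uniform law is
$$1+c_{S,t}\prod_{ij\in\binom S2}\xi_{ij},$$
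with constants $c_{S,t}\in[0,1)$ chosen next.

*Effective estimands.* If $S\not\subseteq V$, at least one sign is unobserved, so the observed signs are uniform under every law. Therefore
$$KL(\mathbb P_{0,V}\,\|\,\mathbb P_{t,V})=K_t(V)-\frac12\sum_{S\subseteq V}\pi_S\log(1-c_{S,t}^2),$$
where $K_t(V)<\infty$ is the divergence of the first layer. Choose the constants by induction on $|V|$. Set $c_{V,\tau(|V|)}=0$, and take the other model's constant so close to $1$ that its divergence on $V$ is strictly larger. The true law of $Y_V$ has finite entropy, so minimizing divergence is equivalent to maximizing expected log-likelihood. Thus $\bar\theta_V=\tau(|V|)$ uniquely, which gives (ii).

*Sparsity.* The second layer makes every expected density positive. It adds at most $\sum_S\pi_S|S|^2=O(1)$ to the expected number of nonzero outcomes in any sample. In a set of size $n$, the expected number of first-layer edges is at most $3n/2$ under the truth and at most $2n$ under either model. It is at least $n-1$ if the set contains the hub. So $D_n^0$, $D_n^1$ and $D_n^2$ all have order $1/n$, and each serves as the sparsity rate of its own law.

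These maxima are attained. Any maximizing sequence of sets of size $n$ has a subsequence made of a fixed part $U$ and actors whose block indices tend to infinity. The probability that one of the latter actors interacts with a given non-hub actor tends to zero uniformly. Hence any set of size $n$ containing $U$ has at least the limiting density.

*Prediction bias.* Let $|V|=n$ and $k=k(n)$. The first layer of model $\tau(n)$ agrees with the truth on $C_k$. The expected numbers of first-layer edges in $V$ under these two laws therefore differ by at most
$$\sum_{l\ne k}\frac1{m_l}\binom{|V\cap C_l|}{2}\le\sum_{l<k}m_l+\frac{n^2}{m_{k+1}}\le\frac nk+\frac n{2k+3}=o(n).$$
Thus $B(V)=o(1/n)$ uniformly over $|V|=n$, which gives (M3) and (M4).

*Misspecification.* Fix $t\in\{1,2\}$. The uniform bias bound shows that $D_n^t/D_n^0\to1$ along the sizes with $\tau(n)=t$. If instead $k\not\equiv t\pmod2$, the hub together with $C_k$ has $n=m_k+1$ actors and $2n-3$ expected first-layer edges under model $t$. Hence $\limsup_n D_n^t/D_n^0\ge4/3$. The ratio has no limit for either model, so (M1) holds. $\square$
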